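# Large Rebounds of the Objective in the Todd–Burrell Extension of Karmarkar's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Todd and Burrell extended Karmarkar's algorithm to linear programs with unknown optimal value, and left unsettled whether its objective values decrease monotonically. We show that they can be very far from doing so. For every large $n$ we construct a problem with $n$ variables and a two-dimensional feasible region. On it their algorithm, with step $1/3$ or with exact line search, reduces the error to $\exp(-\Omega(\sqrt n))$ times its initial value and then lets it climb back above $n^{-1/2}$ times that value. With a fixed step $\alpha$ between $C_0/\sqrt n$ and $1/3$, where $C_0$ is a constant, the error can grow by a factor $\exp(\Omega(\min\{\alpha^2n,\sqrt{\alpha n}\}))$. With $\alpha\le\min\{1/3,\,0.9/\sqrt n\}$ it never grows by more than a factor $9n^3$.

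**Key Words.** Linear programming, Karmarkar's algorithm, Duality, Monotonicity.

## 1. Introduction

We study the method by which Todd and Burrell [10] freed Karmarkar's algorithm [6] from the need to know the optimal value. Their method keeps a lower bound obtained from dual estimates and uses it in the potential function. They prove that, on a problem with $n$ variables, the error $\Delta_k$ in the objective after $k$ iterations is at most $\exp(-k/5n)\Delta_0$. They then remark that they could establish neither monotone convergence of the objective values nor strict increase of the bounds.

The possibility of an increase in the objective was recognized early, and Anstreicher [1] modified the algorithm to exclude it. One might still expect the original method to be nearly monotone, so that $\Delta_l\le\mathrm{poly}(n)\,\Delta_k$ whenever $k<l$. Accuracy, once gained, would then be largely kept.

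We show that this is false for the step $1/3$ used in [10] and for an exact line search. Both runs use the starting point and initial bound prescribed in [10]. In our example there are $k<l$ with
$$\Delta_k\le e^{-\Omega(\sqrt n)}\Delta_0,\qquad \Delta_l\ge n^{-1/2}\Delta_0,$$
and the lower bound does not move during the first $l$ iterations.

We also locate, to within a logarithmic factor, the step length at which this behavior begins. For a fixed step $\alpha\le1/3$, the worst ratio $\Delta_l/\Delta_k$ is polynomial if $\alpha\le0.9/\sqrt n$, and superpolynomial if $\alpha^2n/\log n\to\infty$. Now restrict attention to $C_0/\sqrt n\le\alpha\le n^{-1/3}$ and to rebounds with $\Delta_l\ge n^{-2/3}\Delta_0$. Then the logarithm of the worst ratio lies between $\Omega(\alpha^2n)$ and $O(\alpha^2n\log n)$.

Section 2 states the algorithm, and Section 3 proves the upper bounds. Section 4 describes the iterates in the plane and gives the inequality behind the example: finite steps around a corner pull the iterates toward the boundary. Section 5 builds a polygon with many corners, whose last edge will be the optimal face. Section 6 chooses the starting point and shows that the lower bound cannot improve near that face. Sections 7 and 8 follow the iterates under fixed steps and under line search.

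Earlier negative results on Karmarkar's method concern slow progress. They include the one-step examples of Anstreicher [2] and McDiarmid [7] and the multistep example in [3]. Closest to ours is that of Powell [9], who uses a polygon approximating a circle to force a number of iterations proportional to $n$. Iterates that follow the boundary were studied by Megiddo and Shub [8]. We use the interpretation of the algorithm as Newton's method due to Bayer and Lagarias [4], and we steer the iterates with repeated redundant constraints, as Deza *et al.* [5] steer the central path. We know of no earlier estimate of how much accuracy the algorithm can lose.

## 2. The Todd–Burrell Algorithm

The problem is
$$(P)\qquad \min\{c^Tx:\ Ax=0,\ e^Tx=n,\ x\ge0\},$$
where $e$ is the vector of $n$ ones, $A$ has full row rank, $Ae=0$, and $c^Tx$ is not constant on the feasible region. Let $v$ be the optimal value. Write $P_B$ for orthogonal projection onto the null space of $B$, and $P=I-ee^T/n$. Algorithm 2 of [10] can be stated as follows.

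**ALGORITHM.** Set $x^0=e$ and $z^0=\min_j(P_Ac)_j$. At iteration $k$, let $X=\operatorname{diag}(x^k)$ and
$$\hat c(z)=P_{AX}X(c-ze).$$
If $\min_j\hat c(z^k)_j\le0$, set $z^{k+1}=z^k$. Otherwise let $z^{k+1}>z^k$ solve $\min_j\hat c(z)_j=0$. Put $\hat c=\hat c(z^{k+1})$ and $d=-P\hat c/\|P\hat c\|$. Let $x^{k+1}$ be the multiple of $X(e+\alpha d)$ whose components sum to $n$.

The step $\alpha$ is either fixed in $(0,1/3]$ or chosen by *exact line search*, which minimizes $f(\cdot\,;z^{k+1})$ along the ray. Here
$$f(x;z)=n\log\big((c-ze)^Tx\big)-\sum_j\log x_j.$$
It is shown in [10, Section 5] that the algorithm is well defined and that $nz^k\le v$. Always $z^1=z^0$. We write
$$\Delta_k=c^Tx^k-v,\qquad g_k=c^Tx^k-nz^k\ge\Delta_k>0.$$

At iteration $k$ put $g=c^Tx^k-nz^{k+1}$ and $\varphi=\|P\hat c\|/g$. The components of $\hat c$ have mean $g/n$ and one of them is nonpositive, so $\varphi\ge1/n$. For a fixed step, $-\sum_j\log(1+\alpha d_j)\le\alpha^2/(2(1-\alpha)^2)\le9\alpha^2/8$. Hence the step reduces $f(\cdot\,;z^{k+1})$ by
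$$\delta_k=-n\log(1-\alpha\varphi)+\sum_j\log(1+\alpha d_j)\ge\tfrac58n\alpha\varphi\ge\tfrac58\alpha.\tag{1}$$
An exact line search does at least as well as the step $1/3$.

## 3. Guaranteed Bounds on the Error

In this section the step is fixed and the problem is arbitrary.

**LEMMA 3.1.** *Fix $l$. Let $B=1$ if $\alpha\le0.9/\sqrt n$, and $B=(g_0/g_l)^{2\alpha^2n}$ otherwise. Then for $0\le i\le k\le l$,*
$$U_k:=\frac{g_k}{g_i}\sum_j\frac{x^i_j}{x^k_j}\le3nB.$$

**PROOF.** Fix $i$, and note that $U_i=n$. At iteration $k\ge i$ put $\omega_j=(g/g_i)\,x^i_j/x^k_j$ and $U=e^T\omega\le U_k$. We have $AX\omega=0$ and
$$\hat c^T\omega=(g/g_i)(c^Tx^i-nz^{k+1})\le g.$$
Therefore $\omega^Td\ge(U/n-1)/\varphi$. Also
$$U_{k+1}=(1-\alpha\varphi)\sum_j\frac{\omega_j}{1+\alpha d_j}.$$
If $U<2n$, this is at most $3n$. If $U\ge2n$, the inequality $1/(1+\alpha d_j)\le1-\alpha d_j+\frac32\alpha^2$ gives
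$$U_{k+1}\le U_k\exp\Big(\tfrac32\alpha^2-\alpha\varphi-\frac{\alpha}{2n\varphi}\Big).$$
Since $\varphi+1/(2n\varphi)\ge\sqrt{2/n}$, the exponent is negative when $\alpha\le0.9/\sqrt n$.

In general, the arithmetic–geometric mean inequality and (1) bound the exponent by $\frac98\alpha^3n\varphi\le2\alpha^2\delta_k$. Raising $z$ lowers $f$, and $\sum_j\log x^l_j\le0$. Thus $\sum_{k<l}\delta_k\le n\log(g_0/g_l)$, and the lemma follows by induction. □

**THEOREM 3.2.** *With a fixed step $\alpha\le1/3$, all $k<l$ satisfy*
$$\Delta_l/\Delta_k\le9n^3\,(n\Delta_0/\Delta_l)^{4\alpha^2n}.$$
*If also $\alpha\le0.9/\sqrt n$, then $\Delta_l/\Delta_k\le9n^3$.*

**PROOF.** Lemma 3.1 for the pair of iterations $(0,k)$ gives $\min_jx^k_j\ge g_k/(3nBg_0)$. For the pair $(k,l)$ it gives $g_l\le3nBg_k$, because $x_j^l\le n$.

If $s\ge0$ is an optimal dual slack vector, then $\Delta_k=s^Tx^k\ge\Delta_0\min_jx^k_j$. At iteration $0$ the point $e+d$ is feasible and improves the objective by $\varphi g_0\ge g_0/n$, so $g_0\le n\Delta_0$.

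Together these give $\Delta_l\le g_l\le9n^3B^2\Delta_k$. Finally, $1\le g_0/g_l\le n\Delta_0/\Delta_l$. □

## 4. Problems in the Plane

Let $\Pi=\{\xi\in R^3:\xi_1+\xi_2+\xi_3=120\}$. Take a list of $n$ affine functions $\ell_j$ on $\Pi$ that includes $M\ge100$ copies of each of $\xi_1,\xi_2,\xi_3$. Let $Q$ be the polygon on which all $\ell_j$ are nonnegative, and let $\xi^0$ be a point at which all are positive.

Extend the $\ell_j$ linearly to $R^3$. The vectors $(\ell_j(\xi)/\ell_j(\xi^0))_j$, $\xi\in R^3$, form a three-dimensional subspace containing $e$. Choose $A$ with this null space, and choose $c$ so that $c^Tx=(\xi_1+\xi_2+\xi_3)/120$ on it. The feasible points of $(P)$ correspond to the points $\xi\in Q$ through
$$x_j=\frac{n}{N(\xi)}\frac{\ell_j(\xi)}{\ell_j(\xi^0)},\qquad N(\xi)=\sum_j\frac{\ell_j(\xi)}{\ell_j(\xi^0)},\qquad c^Tx=\frac n{N(\xi)}.\tag{2}$$
Let $\xi^k$ correspond to $x^k$. Up to an additive constant, $f(x;0)=-\Phi(\xi)$, where $\Phi=\sum_j\log\ell_j$.

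Let $h=(-\nabla^2\Phi)^{-1}\nabla\Phi$ be the Newton step in $\Pi$ at $\xi$, and put
$$p_j=\nabla\ell_j\cdot h/\ell_j(\xi),\qquad q=e-p.$$
Then $p$ is the orthogonal projection of $e$ onto the plane
$$\mathcal P=\{(\nabla\ell_j\cdot h'/\ell_j(\xi))_j:\ h'\text{ parallel to }\Pi\}.$$
In particular $q\perp\mathcal P$ and $e^Tq=\|q\|^2$. Call $\xi$ *blocked* if $\max_jp_j>1$.

**LEMMA 4.1.** *If $\max_jp_j=1$ at $\xi^0$, then $z^0=0$. If $z^k=0$ and $\max_jp_j\ge1$ at $\xi^k$, then $z^{k+1}=0$ and $\xi^{k+1}=\xi^k+th$ with $t>0$. An exact line search maximizes $\Phi$ on this ray. For a fixed step, the ratios $r_j=\ell_j(\xi^{k+1})/\ell_j(\xi^k)=1+tp_j$ satisfy*
$$2/3\le r_j\le7/5,\qquad\text{and}\qquad t\ge\alpha/\|p\|.\tag{3}$$

**PROOF.** The null space of $AX$ is spanned by $e$ and $\mathcal P$. The functional given by $Xc$ vanishes on $\mathcal P$ and is positive at $e$. So $\hat c(0)$ is a positive multiple of $q$. This proves the claims about $z$ and gives $d=Pp/\|Pp\|$. Rescaling $e+\alpha d$ to have the same value under this functional as $e$, we find
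$$\frac{e+\alpha d}{1-\alpha\varphi}=e+tp,\qquad t=\frac{\alpha}{(1-\alpha\varphi)\|Pp\|}.$$
Some coordinate of $h$ is nonpositive, so $\|q\|^2\ge M$. Hence $\varphi=\|Pq\|/\|q\|^2\le1/10$, and (3) follows. □

Suppose all $\ell_j$ are positive at $\bar\xi=(40,40,40)$. We measure nearness to the boundary by
$$W(\xi)=\sum_j\omega_j,\qquad\omega_j=\ell_j(\bar\xi)/\ell_j(\xi).$$

**LEMMA 4.2.** *For a step as in Lemma 4.1 and any two indices $i\ne j$,*
$$W(\xi+th)\ge\frac{1+\chi}{1+t}\,W(\xi),\qquad\text{where}\quad\chi=\frac{\omega_i\omega_j}{W(\xi)^2}\,\frac{(r_i-r_j)^2}{r_ir_j}.$$

**PROOF.** Since $\omega-e\in\mathcal P$, we have $q^T\omega=q^Te\ge0$. Thus $\sum\omega_mr_m\le(1+t)W(\xi)$. Now use $W(\xi+th)=\sum\omega_m/r_m$ and the identity
$$\Big(\sum_m\frac{\omega_m}{r_m}\Big)\Big(\sum_m\omega_mr_m\Big)=W(\xi)^2+\sum_{m<m'}\omega_m\omega_{m'}\frac{(r_m-r_{m'})^2}{r_mr_{m'}}.\qquad\square$$

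Near a corner, one small slack grows while another shrinks, and the terms $\chi$ add up to order $\alpha$. We shall arrange that the values of $t$ between successive corners add up to much less.

## 5. The Polygon

Let $\Psi=\log\xi_1+\log\xi_2+\log\xi_3$. Define unit vectors parallel to $\Pi$ by
$$\tau(\theta)=\cos\theta\,\frac{(-1,1,0)}{\sqrt2}+\sin\theta\,\frac{(1,1,-2)}{\sqrt6},\qquad\nu(\theta)=\tau(\theta+\pi/2).$$
Consider the broken line through
$$V_0=(61,4,55),\quad V_1=(33,32,55),\quad(33,43,44),\quad(38,43,39),\quad(40,41,39).$$
Its directions are $\tau(0),\tau(\pi/3),\tau(2\pi/3),\tau(\pi)$. Each segment transfers mass from a coordinate to a strictly smaller one, so $\Psi$ has positive derivative along it, endpoints included. The point $\bar\xi$ is strictly on the inner side, the side of $\nu$, of each segment. At a corner, both properties extend to the intermediate directions.

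We round this line as follows. Let $\rho$ be a positive continuous function on $[0,\pi]$ that approximates point masses $11\sqrt2$ at $\pi/3$ and $5\sqrt2$ at $2\pi/3$. Let $\Gamma$ consist of the segment $V_0V_1$, then the arc $V_1+\int_0^\theta\rho\tau$ for $0\le\theta\le\pi$, and then a unit segment in direction $\tau(\pi)$. By compactness we can fix $\rho$ so that:

(a) $\Gamma$ has positive coordinates, and $\Psi$ has positive derivative along it;

(b) $\bar\xi$ is strictly on the inner side of every tangent of $\Gamma$;

(c) $|\xi_3-39|<0.05$ on the last segment.

We use three further constants, chosen in this order: $K$ large, $\varepsilon$ small, and $C_0$ large. The constants implied by $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $\Gamma$. We assume $C_0/\sqrt n\le\alpha\le1/3$. The symbol $o(1)$ denotes a quantity that tends to zero as $C_0\to\infty$, uniformly in such $n$ and $\alpha$. Set
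$$\gamma=\varepsilon\alpha,\qquad w=\frac1{\gamma n},\qquad T=\Big\lfloor\varepsilon\min\{\gamma n,\sqrt{n/\gamma}\}\Big\rfloor.$$
Then
$$wT\le\varepsilon,\qquad\gamma T^2\le\varepsilon^2n,\qquad T\le\varepsilon n^{2/3},\qquad1/(\gamma T)=o(1).\tag{4}$$

We approximate $\Gamma$ by a convex chain with edges $0,\dots,2T$. Its turning angles are
$$\beta_i=\beta(1-\gamma)^{\max\{0,\,i-T\}},\qquad1\le i\le2T.$$
Put $\theta_0=0$ and $\theta_i=\beta_1+\dots+\beta_i$, and choose $\beta$ so that $\theta_{2T}=\pi-1/T$. By (4), $\beta=(1+o(1))\pi/T$.

Write $\tau_i=\tau(\theta_i)$ and $\nu_i=\nu(\theta_i)$. Edge $0$ is $V_0V_1$, of length $L_0$. Edge $i$ runs from $V_i$ to $V_{i+1}=V_i+L_i\tau_i$, where $L_i=\beta\rho(\theta_i)$ for $1\le i\le T$ and $L_i=1/T$ for $i>T$. Thus $L_i\asymp1/T$ for $i\ge1$. The chain is within $o(1)$ of $\Gamma$ in both position and direction.

Our list of $n$ functions consists of:

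- the *edge functions* $\ell_i(\xi)=\nu_i\cdot(\xi-V_i)$, for $0\le i\le2T$;
- $M=\lfloor(n-2T-1)/3\rfloor$ copies of each coordinate;
- at most two copies of the constant $1$.

Note that $\nu_j\cdot\tau_i=\sin(\theta_i-\theta_j)$. By (b), $\ell_j(\bar\xi)\asymp1$ for all $j$.

Near $V_i$, $1\le i\le2T$, we use coordinates $(a,b)$ given by
$$\xi=V_i+a\tau_i-b\tau_{i-1},\qquad\text{so that}\qquad\ell_{i-1}=a\sin\beta_i,\quad\ell_i=b\sin\beta_i.$$
Define the zone
$$Z_i=\{0<a\le\tfrac34L_i,\quad0<b\le\tfrac34L_{i-1},\quad\min\{a,b\}\le w\},$$
except that in $Z_1$ we allow $b\le L_0$. The coordinates $(a',b')$ at $V_{i+1}$ are
$$a'=b\,\frac{\sin\beta_i}{\sin\beta_{i+1}},\qquad b'=L_i-a+b\cos\beta_i+a'\cos\beta_{i+1}.\tag{5}$$
The ratio of sines lies in $[1,1/(1-\gamma)]$.

In $Z_i$ write $\Phi=\log a+\log b+G(a,b)$ and $H=-\nabla^2G$. Subscripts on $G$ denote partial derivatives, and subscripts on $H$ denote entries. The matrix $H$ is positive semidefinite. Put $Y_i=w\beta_iW$.

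**LEMMA 5.1.** *The zone $Z_i$ lies in the interior of $Q$, and on it*
$$G_a\asymp n,\qquad-G_b\asymp n,\qquad\|H\|\lesssim T/w,\qquad H_{ab}\le0,\tag{6}$$
$$w/a+w/b\ \lesssim\ Y_i\ \lesssim\ 1+w/a+w/b.\tag{7}$$
*On $Z_1$ we also have $H_{bb}\lesssim n+T/b^2$.*

**PROOF.** For an edge $j\ne i-1,i$, put
$$D_j=\min\{|j-i|,1/\gamma\},\qquad\psi_j=\max\{|\theta_j-\theta_{i-1}|,|\theta_j-\theta_i|\}.$$
The turning angles are nonincreasing and change by a bounded factor over $O(1/\gamma)$ indices. Hence $\psi_j\gtrsim D_j\beta_i$. We claim that on $Z_i$,
$$\ell_j\gtrsim D_j\psi_j/T.\tag{8}$$

First set the smaller of $a,b$ to zero, so that the point is on the chain. Then $\ell_j$ is a sum over the edges $m$, or parts of edges, between the point and edge $j$. Each term is a length times $\sin|\theta_j-\theta_m|$. The sum contains at least a quarter of each edge with $i\le m<j$ or $j<m\le i-1$.

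If $\psi_j\le\pi/2$, consider the $\max\{1,\lfloor D_j/2\rfloor\}$ of these edges nearest $V_i$. By the same two properties of the turning angles, they have $|\theta_j-\theta_m|\gtrsim\psi_j$. If $\psi_j>\pi/2$, then $\gtrsim T$ of the edges have $|\theta_j-\theta_m|\in[\pi/6,\pi/3]$, and $D_j\le T$. In both cases (8) holds at the point on the chain. Restoring the smaller coordinate changes $\ell_j$ by at most $w\psi_j\le\varepsilon\psi_j/T$. This proves (8).

By (8), both partial derivatives of $\log\ell_j$ are $O(T/D_j)$, and $\beta_i/\ell_j\lesssim T/D_j^2$. By (4),
$$\sum_j\frac T{D_j}\lesssim T\log T+\gamma T^2\le(\varepsilon^2+o(1))n,\qquad\sum_j\frac T{D_j^2}\lesssim T+\gamma^2T^2\lesssim\frac1w.$$
So the gradient of $G$ is dominated by that of $M\Psi$, and (a) gives the first two estimates in (6).

The second sum bounds the contributions of these edges to $H$ and $Y_i$ by $O(T/w)$ and $O(1)$. The functions other than edge functions contribute $O(n)$ to both $H$ and $W$, and $n\le T/w$. This gives the bound on $\|H\|$ and (7).

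Edge $j$ contributes $-\sin(\theta_i-\theta_j)\sin(\theta_{i-1}-\theta_j)/\ell_j^2\le0$ to $H_{ab}$. The contribution of $M\Psi$ is negative because $-\nabla^2\Psi$ is positive definite and $\tau_i-\tau_{i-1}=o(1)$.

Finally, on $Z_1$ we have $\ell_j\ge b\sin\theta_j$ and $\partial_b\ell_j=\sin\theta_j$ for $j\ge2$. This gives the last assertion. □

**LEMMA 5.2.** *There is a constant $C_1$, depending only on $\Gamma$, such that on $Z_i$:*

(i) *if $a\le w$ and $b\ge C_1/n$, then $-h_b\gtrsim n/(b^{-2}+H_{bb})$;*

(ii) *if $b\le w$, then $h_a\gtrsim n/(a^{-2}+H_{aa})$;*

(iii) *if $b\le w$ or $i\ge2$, the point is blocked.*

**PROOF.** The Newton equations are
$$\begin{aligned}(a^{-2}+H_{aa})h_a+H_{ab}h_b&=1/a+G_a,\\ H_{ab}h_a+(b^{-2}+H_{bb})h_b&=1/b+G_b.\end{aligned}\tag{9}$$
If $a\le w$, eliminate $h_a$ from the second equation. The coefficient of $h_b$ then lies between $b^{-2}$ and $b^{-2}+H_{bb}$. The right side changes by $O((T/w)(a+na^2))=O(\varepsilon n)$. This proves (i).

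If $b\le w$, eliminating $h_b$ in the same way gives
$$h_a\ge\frac{1/a+G_a/2}{a^{-2}+H_{aa}},$$
which proves (ii). Since $aH_{aa}\lesssim1/w=\gamma n$, it also gives $p_{i-1}=h_a/a>1$.

It remains to treat $i\ge2$ and $a\le w<b$. We may assume $h_a\le a$, since otherwise the point is blocked. The first equation in (9) gives $H_{ab}h_b\ge G_a-aH_{aa}\gtrsim n$. Hence $-h_b\gtrsim1/(\gamma T)$. The same equation gives $h_a\ge-a^2|H_{ab}h_b|\ge-O(\varepsilon)|h_b|$. Therefore
$$\nu_{i-2}\cdot h=h_a\sin(\beta_{i-1}+\beta_i)-h_b\sin\beta_{i-1}\gtrsim\frac{\beta_{i-1}}{\gamma T}.$$
As $\ell_{i-2}\lesssim\beta_{i-1}/T$, we get $p_{i-2}\gtrsim1/\gamma$, which exceeds $1$. □

## 6. The Starting Point and the Lower Bound

By (2), the point $\xi^0$ determines the objective. We choose it so that the last edge is optimal and the algorithm's own initial bound is $0$.

Use coordinates $\xi=V_0+s\tau_0+y\nu_0$, so that $y=\ell_0$. For a function $F$ with negative definite Hessian, put
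$$R[F]=F_y-F_{sy}F_s/F_{ss},\qquad S[F]=-F_{yy}+F_{sy}^2/F_{ss}>0.$$
The $y$-component of the Newton step for $F$ is $R[F]/S[F]$.

The Newton step for $\Psi$ has components $\xi_m(1-120\xi_m/\|\xi\|^2)$. Along edge $0$ we have $\xi_3=55$, and $\|\xi\|^2$ decreases from $6762$ to $5138$ with nonzero derivative. So $R[\Psi](s,0)$ has a simple zero $s_*$, where $\|\xi\|^2=6600$, and it increases there. At that point the Newton step is parallel to the edge, and each of its components is less than the corresponding $\xi_m$.

Fix a short closed interval $J\subset(0,L_0)$, centered at $s_*$, with two properties. First, $R[\Psi](s,0)$ has positive derivative on $J$. Second, each component of $-(\Psi_s/\Psi_{ss})\tau_0$ is less than the corresponding $\xi_m$ on $J$.

From now on let $F=\Phi-\log y$, $R=R[F]$ and $S=S[F]$.

**LEMMA 6.1.** *For $s\in J$ and $0<y\lesssim1/(nT)$, the number $p_0-1$ has the sign of $R-Sy$, and*
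$$R-Sy=R(s,0)+o(1),\qquad\partial_sR(s,0)\gtrsim n,\qquad h_s\asymp1.\tag{10}$$
*There is a point $\xi^0$ with $s\in J$ and $y\asymp1/(nT)$ at which*
$$p_0=\max_jp_j=1,\qquad\nabla\Phi=-\Lambda\nu_{2T},\qquad\Lambda\asymp nT.$$

**PROOF.** The Newton equations for $\Phi=F+\log y$ give
$$p_0=\frac{h_y}y=\frac{1+Ry}{1+Sy^2},\qquad h_s=-\frac{F_s+F_{sy}h_y}{F_{ss}}.$$
This proves the statement about the sign.

In the region considered, each edge function with $j\ge1$ satisfies $\ell_j\gtrsim\min\{j,T\}/T$ and $|\partial_s\ell_j|=\sin\theta_j\lesssim\ell_j$. Consider a derivative of $\sum_{j=1}^{2T}\log\ell_j$ of order one, two or three. It is $O(T\log T)=o(n)$ if it involves $y$ at most once, and $O(T^2)$ if it involves $y$ twice.

Consequently $R(s,0)/M$ differs from $R[\Psi](s,0)$ by $o(1)$, and the same holds for their $s$-derivatives. Both $S$ and $\partial_yR$ are $O(n+T^2)$, and $(n+T^2)y=o(1)$. Also $h_y=O(y)$, so $h_s=-\Psi_s/\Psi_{ss}+o(1)$. This proves (10).

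The equation $\nabla\Phi\cdot\tau_{2T}=0$ reads
$$1/y=\cot(1/T)\,F_s-F_y.$$
Its right side is $\asymp nT$ and has $y$-derivative $O(nT)=o(y^{-2})$. So for $s\in J$ it has a unique solution $y(s)\asymp1/(nT)$, continuous in $s$. Along this curve $\nabla\Phi$ has $\nu_0$-component $\asymp nT$, and hence has the stated form.

By (10), $R-Sy$ has opposite signs at the two ends of the curve. Let $\xi^0$ be a point where it vanishes, so that $p_0=1$. The coordinate functions have $p_j<1$ by the choice of $J$. The other edge functions have
$$\nu_j\cdot h=-h_s\sin\theta_j+y\cos\theta_j<0,$$
since $\sin\theta_j\gtrsim1/T$. □

This completes the definition of the problem, and Lemma 4.1 gives $z^0=0$. The point $\xi^0$ lies in $Z_1$, with $a\asymp1/n$ and $b\asymp1$. Write $u=\ell_{2T}$ for the distance to the line of the last edge.

**LEMMA 6.2.** *There is $u_*>0$, depending only on $\Gamma$, such that the following interior points of $Q$ are blocked:*

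(i) *all points with $u\le u_*$;*

(ii) *all points of $Z_1$ with $a\le w$ and $s\ge\max J$.*

**PROOF.** Suppose $\xi$ is not blocked. Then $\xi'=\xi-h$ lies in $Q$, because $\ell_j(\xi')=q_j\ell_j(\xi)\ge0$. The Newton equation says that
$$\sum_j\frac{\ell_j(\xi')}{\ell_j(\xi)^2}\,\nabla\ell_j\cdot\eta=0\tag{11}$$
for every $\eta$ parallel to $\Pi$. Take $\eta=(0,0,1)-(\xi_1^2,\xi_2^2,\xi_3^2)/\|\xi\|^2$. The coordinate functions contribute
$$M\big(\xi_3'/\xi_3^2-120/\|\xi\|^2\big)\tag{12}$$
to (11). The vector $\eta$ is a nonnegative combination of $-\tau(\pi/3)$ and $-\tau(2\pi/3)$. So the edges with $\theta_j\ge2\pi/3$ contribute nonnegative terms, and those with $\theta_j\le\pi/3$ contribute nonpositive terms.

In case (i), property (c) gives $\xi_3\le39.1$ and $\xi_3'\ge38.9$ if $u_*$ is small. Also $\|\xi\|^2\ge4800$. Since $38.9/39.1^2>1/40$, the quantity (12) is $\gtrsim n$.

Consider the compact convex set bounded by the tangents of $\Gamma$ and the triangle $\xi\ge0$. Because $\rho>0$, no tangent with $\theta\le2\pi/3$ meets its face in the tangent $\theta=\pi$. By compactness, $\ell_j(\xi)\gtrsim1$ whenever $\theta_j<2\pi/3$, provided $u_*$ is small. These edges therefore contribute $O(T)=o(n)$, and (11) is contradicted.

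In case (ii), $\xi_3=55-o(1)$ and $\xi_3'\le55$, while $6600-\|\xi\|^2\gtrsim1$. So (12) is negative and of order $n$. The edges with $\theta_j>\pi/3$ have $\ell_j(\xi)\gtrsim1$ and contribute $O(T)$. Again (11) is contradicted. □

It now suffices to bring the iterates to the last corner.

**LEMMA 6.3.** *Under either step rule, suppose that $\xi^1,\dots,\xi^{k-1}$ are blocked and $\xi^k\in Z_{2T}$. Then there is $l>k$ such that $\xi^1,\dots,\xi^{l-1}$ are blocked, $z^l=z^0$, and*
$$\Delta_k<e^{-\gamma T}\min\{\Delta_0,\Delta_l\},\qquad\Delta_l\gtrsim\Delta_0/T.$$

**PROOF.** We have $u(\xi^k)=b\sin\beta_{2T}\lesssim T^{-2}e^{-\gamma T}$. As long as $u\le u_*$, the iterates are blocked and the bound stays at $0$. By (1), each such step increases $\Phi$ by at least a fixed amount. Since $\Phi$ is bounded above, there is a first $l>k$ with $u(\xi^l)>u_*$.

By Lemma 6.1,
$$N(\xi)=n+\nabla\Phi(\xi^0)\cdot(\xi-\xi^0)=N^*-\Lambda u(\xi),$$
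where $N^*=n+\Lambda u(\xi^0)\asymp nT$, since $u(\xi^0)\asymp1$. By (2), the last edge is optimal and $v=n/N^*$. The error $\Delta$ at $\xi$ therefore satisfies
$$\frac{\Delta}{\Delta_0}=\frac{u(\xi)}{u(\xi^0)}\cdot\frac n{N(\xi)}.$$
The last factor is at most $1$ at $\xi^k$, and is $\gtrsim1/T$ everywhere. So $\Delta_k\lesssim T^{-2}e^{-\gamma T}\Delta_0$ and $\Delta_l\gtrsim\Delta_0/T$. As $T$ is large, the lemma follows. □

## 7. Rebounds, I: Fixed Steps

Run the algorithm with the fixed step $\alpha$ used in the construction. By (7), we can choose $K$ so that on $Z_i$,
$$Y_i\ge K/2\quad\text{implies}\quad\min\{a,b\}\le w/4.\tag{13}$$
Our first lemma carries the iterates along the long edge.

**LEMMA 7.1.** *The iterates reach a point of $Z_1$ with $a,b\le w$ and $Y_1>3K$. All iterates after $\xi^0$ up to that point are blocked.*

**PROOF.** Suppose inductively that $\xi^0,\dots,\xi^{k-1}$ lie in $Z_1$ with $a\le w/4$ and $b>w$, and that all but the first are blocked. By Lemma 5.2(i), $b$ decreases at each of these steps. By (3), $\xi^k\in Z_1$, with $a\le0.35w$ and $b\ge2w/3$.

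At each step, $t$ is the decrease in $b$ divided by $|h_b|$. Lemmas 5.1 and 5.2 give
$$\sum t\lesssim\frac1n\int_{2w/3}^{L_0}\Big(\frac1{b^2}+n+\min\Big\{\frac Tw,\frac T{b^2}\Big\}\Big)db\lesssim\gamma+1+T\sqrt{\gamma/n}\lesssim1.$$
By Lemma 4.2 and (7),
$$Y_1(\xi^k)\gtrsim Y_1(\xi^0)\gtrsim wn=1/\gamma,$$
with constants independent of $k$. In particular $Y_1(\xi^k)>3K$. If $b\le w$ at $\xi^k$, we are done, by Lemma 5.2(iii).

Otherwise (7) gives $a\lesssim1/n$. Thus $a\le w/4$ and $y\lesssim1/(nT)$, and it remains to show that $\xi^k$ is blocked. By (3) and (10), the first step increases $s$ by $th_s\gtrsim\alpha/\sqrt n\ge C_0/n$. Since $s=L_0-b+a\cos\beta_1$, with $b$ decreasing and $a=O(1/n)$, we have $s^k-s^0\gtrsim C_0/n$.

If $s^k\notin J$, Lemma 6.2(ii) applies. If $s^k\in J$, then (10) gives $R(s^0,0)=o(1)$ and $R(s^k,0)\gtrsim C_0$, so $p_0>1$ at $\xi^k$.

The induction cannot continue forever, since $\Phi$ is bounded above and (1) holds. □

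The next lemma is the heart of the argument. It shows that $W$ keeps pace with $1/\beta_i$.

**LEMMA 7.2.** *Let $i<2T$. Suppose the bound is still $0$ at an iterate in $Z_i$ with $a\le w$, and that one of the following holds:*

- *$i=1$, $b\le w$ and $Y_1>3K$;*
- *$i\ge2$, $b>w$ and $Y_i\ge K$.*

*Then the algorithm passes through blocked points to an iterate in $Z_{i+1}$ with $a'\le w<b'$ and $Y_{i+1}\ge K$.*

**PROOF.** Call an iterate *good* if it lies in $Z_i$ with $a<L_i/2$ and $Y_i\ge K/2$. The given iterate is good. Consider the maximal run of good iterates that starts there.

By (13) and Lemma 5.2(i), $b$ decreases at a good iterate whenever $b>w/4$. Together with (3), this shows that once $b\le w$, it remains so. From then on $a$ increases, by Lemma 5.2(ii). Every iterate of the run is blocked, by Lemma 5.2(iii), so the run is finite. Let $\xi^+$ be the iterate that follows it. By (3) and (13), $\xi^+\in Z_i$.

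We first bound the losses in Lemma 4.2. Steps with $b>w$ occur only if $i\ge2$, and for them
$$\sum t\lesssim\frac1n\int_{2w/3}^{L_{i-1}}\Big(\frac1{b^2}+\frac Tw\Big)db\lesssim\frac1{nw}=\gamma.$$
At a step with $b\le w$ and $Y_i\le3K$, (7) gives $a\ge a_*$ for some $a_*\asymp w/K$. Each such step multiplies $a$ by a factor in $(1,7/5]$. So for these steps
$$\sum t\lesssim\frac1n\int_{a_*}^{L_i}\Big(\frac1{a^2}+\frac Tw\Big)da\lesssim K\gamma.$$
Thus, over all steps of the run that start with $Y_i\le3K$,
$$\prod(1+t)\le e^{O(K\gamma)}.\tag{14}$$
We claim that
$$Y_i(\xi^+)\ge K/(1-\gamma).\tag{15}$$

Suppose first that some iterate of the run has $Y_i>3K$. By (3), the successor of the last such iterate has $Y_i>2K$. Lemma 4.2 and (14) give $Y_i(\xi^+)\ge2Ke^{-O(K\gamma)}$, and (15) follows.

Now suppose that $Y_i\le3K$ throughout the run, so that $i\ge2$. By (14), $Y_i(\xi^+)\ge K/2$. The run therefore ends because $a\ge L_i/2>w$. The first iterate with $b\le w$ has $a\le0.35w$. Consider the steps from that iterate until $a$ first exceeds $w$.

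Each of these steps starts with $w/K\lesssim a,b\le w$. Since $w/K=1/(K\gamma n)$ and $\varepsilon$ is small, Lemma 5.2 gives $p_{i-1}>0>p_i$. By (6) and (4),
$$\|p\|^2=p_{i-1}^2+p_i^2+h^THh\le(1+O(\varepsilon))(p_{i-1}^2+p_i^2).$$
So (3) yields $r_{i-1}-r_i=t(p_{i-1}-p_i)\ge\alpha/2$. Summing over these steps,
$$\sum(r_{i-1}-r_i)\ge\sum\log r_{i-1}\ge\log(1/0.35)>1.$$
Hence $\sum(r_{i-1}-r_i)^2\ge\alpha/2$.

At these steps both $\omega_{i-1}/W$ and $\omega_i/W$ are $\gtrsim1/Y_i\gtrsim1/K$. For this pair of indices, the terms in Lemma 4.2 therefore satisfy $\sum\chi\gtrsim\alpha/K^2$. Using (14) and $\gamma=\varepsilon\alpha$, we obtain
$$Y_i(\xi^+)\ge K\Big(1+\sum\chi\Big)e^{-O(K\varepsilon\alpha)}.$$
This proves (15) when $\varepsilon$ is small compared with $K^{-3}$.

By (15) and (13), $\xi^+$ has $L_i/2\le a\le3L_i/4$ and $b\le w/4$. Then (5) gives $a'\le w<b'\le3L_i/4$. Finally, $Y_{i+1}\ge(1-\gamma)Y_i\ge K$. □

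Lemmas 7.1 and 7.2 bring the iterates to $Z_{2T}$, so Lemma 6.3 applies. By the definition of $T$,
$$\gamma T\ge\tfrac12\varepsilon^3\min\{\alpha^2n,\sqrt{\alpha n}\},\qquad T\le\min\{\varepsilon n^{2/3},\sqrt{\varepsilon n/\alpha}\}.$$
For small $\varepsilon$, the bound on $T$ absorbs the constant in $\Delta_l\gtrsim\Delta_0/T$. We have proved:

**THEOREM 7.3.** *There are absolute constants $\kappa,C_0>0$ with the following property. Whenever $C_0/\sqrt n\le\alpha\le1/3$, there is a problem $(P)$ with $n$ variables and a two-dimensional feasible region on which the algorithm with fixed step $\alpha$ has iterations $k<l$ satisfying $z^l=z^0$,*
$$\Delta_k<\exp\big(-\kappa\min\{\alpha^2n,\sqrt{\alpha n}\}\big)\min\{\Delta_0,\Delta_l\},\qquad\Delta_l>n^{-2/3}\Delta_0.$$
*If $\alpha=1/3$, then $\Delta_l>n^{-1/2}\Delta_0$.*

For $\alpha\le n^{-1/3}$ the exponent is $\kappa\alpha^2n$. Theorem 3.2 shows that, for rebounds of this height, no problem of any dimension can improve it by more than a factor $O(\log n)$.

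## 8. Rebounds, II: Line Search

Now apply exact line search to the problem built for $\alpha=1/3$. The algorithm turns out to visit one corner per iteration.

**LEMMA 8.1.** *For $1\le i\le2T$, the iterate $\xi^i$ lies in $Z_i$ with $a,b\asymp1/n$, and it is blocked.*

**PROOF.** We show by induction that the search ray from $\xi^{i-1}$, in the coordinates at $V_i$, starts at a point $(a_0,b_0)$ and has direction $(\sigma,-1)$, where
$$a_0\asymp1/n,\qquad b_0\gtrsim1/T,\qquad0\le\sigma b_0\lesssim1/n.\tag{16}$$
For $i=1$ this follows from Lemma 6.1, which gives $h_a=a_0\asymp1/n$, $-h_b\asymp1$ and $b_0\asymp1$.

Assume (16). The points of the ray with $0<b\le w$ have
$$a=a_0+\sigma(b_0-b)\asymp1/n,\qquad\sigma/a\le2/b_0\lesssim T.$$
They lie in $Z_i$, and $\sigma\lesssim T/n$. At these points the derivative of $\Phi$ along the ray is
$$\sigma/a+\sigma G_a-1/b-G_b=-1/b-G_b+o(n).$$
By (6), it vanishes at some $b\asymp1/n$, which is below $w=1/(\gamma n)$. Since $\Phi$ is strictly concave, this point is $\xi^i$. By Lemma 5.2 it is blocked and has $h_a>0$.

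Write the new direction as $(1,\sigma')$. At $\xi^i$ we have
$$(\sigma,-1)\,(-\nabla^2\Phi)\,h=(\sigma,-1)\,\nabla\Phi=0.$$
Solving for $\sigma'$ gives
$$\sigma'=\frac{\sigma(a^{-2}+H_{aa})-H_{ab}}{b^{-2}+H_{bb}-\sigma H_{ab}}.$$
We have $H_{ab}\le0$, $\sigma/a^2\le2/(a_0b_0)\lesssim nT$ and $\|H\|\lesssim nT$. Hence $0\le\sigma'\lesssim T/n$.

By (5), in the coordinates at $V_{i+1}$ the new ray starts at $a_0'\asymp1/n$ and $b_0'=(1+o(1))L_i$. Its slope is between $0$ and $2\sigma'$. So (16) holds for $i+1$.

The constants do not accumulate in this induction. The bounds on $b$, and hence on $a_0'$, come only from (6). The bound on $\sigma'$ uses only (6), the lower bounds on $a_0$ and $b_0$, and $\sigma\le1$. □

Since $2T\le2\sqrt{3\varepsilon n}\le\sqrt n$, Lemmas 8.1 and 6.3 give:

**THEOREM 8.2.** *There is an absolute constant $\kappa'>0$ with the following property. For every sufficiently large $n$, on the problem of Theorem 7.3 for $\alpha=1/3$, the algorithm with exact line search has iterations $k\le\sqrt n$ and $l>k$ satisfying*
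$$z^l=z^0,\qquad\Delta_k<e^{-\kappa'\sqrt n}\min\{\Delta_0,\Delta_l\},\qquad\Delta_l>n^{-1/2}\Delta_0.$$

These conclusions do not depend on exact repetition of constraints or on degeneracy. The bound is never changed at iteration $0$, whatever the data. At iterations $1,\dots,l-1$ of our runs, the vector $\hat c(z^0)$ has a strictly negative component. Hence $z^0$, $x^1,\dots,x^l$ and $v$ vary continuously under small perturbations of $(A,c)$ that preserve $Ae=0$. Theorems 7.3 and 8.2 therefore hold on an open set of such data, which contains rational nondegenerate problems.

Our examples concern the bound update of [10]. We make no claim about other updates, and the monotone variant of [1] has no rebounds by design. For the step $1/3$ and rebounds to $n^{-1/2}\Delta_0$, the logarithm of the worst ratio lies between $\Omega(\sqrt n)$ and $O(n\log n)$. We have not closed this gap, and we have proved no upper bound for exact line search.
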